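# Minimax Rates and the Role of the Endpoints in Size-Shape Modeling of Monotone Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone trajectory, such as a growth curve, can be split into a size, given by its initial value and range, and a shape, which is a distribution function equipped with the Wasserstein metric. For $n$ twice differentiable trajectories with $N$ noisy measurements each, Kundu and Müller (2024) gave the rate $n^{-1/2}+(\log n/N)^{1/6}$ for the resulting Fréchet mean. We determine the minimax rate, including its logarithmic factor, when the noise has finite variance and an unknown law, the model allows nearly flat stretches, and $(\log n)^3\le N$. On an equidistant grid the rate is $n^{-1/2}+N^{-1/5}(\log n)^{-3/10}$. For grids with mesh of order $1/N$ that do not thin out towards the endpoints, it is determined by the numbers of measurements near the two endpoints. Repeating the first and last measurements improves it to $n^{-1/2}+(N\log n)^{-1/4}$, and no sampling scheme, even a sequential one, does better. Under the same conditions we obtain the optimal rates for recovering all individual shapes and for global Fréchet regression, and the best rate attainable by averaging individually estimated shapes.

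**Keywords:** Fréchet mean, minimax lower bound, monotonicity, optimal design, size-shape decomposition, Wasserstein metric.

## 1 Introduction

Samples of increasing trajectories are common in functional data analysis, with human growth as the classical example (Ramsay and Silverman, 2005; Wang et al., 2016). Kundu and Müller (2024) proposed to write such a trajectory as $Y=\lambda+\rho F$, where $\lambda=Y(0)$, $\rho=Y(1)-Y(0)$ and $F$ is a distribution function, and to compare shapes $F$ in the Wasserstein metric. For $n$ subjects with $N$ noisy measurements each, they gave the rate $(\log n/N)^{1/6}$ for recovering all shapes. For Fréchet means and global Fréchet regression they gave $n^{-1/2}+(\log n/N)^{1/6}$. Their extension to non-equidistant grids involves the grid only through its largest spacing. They did not consider lower bounds.

Optimal rates are known for neighboring problems. The ordinary mean of twice differentiable curves on a common grid has minimax rate $n^{-1/2}+N^{-2}$ (Cai and Yuan, 2011). Wasserstein barycenters have been studied when one observes $N$ independent draws from each of $n$ random distributions (Bigot et al., 2018; Peng et al., 2026). In that setting Bourarach et al. (2026), the work closest to ours, obtained the minimax rate $n^{-1/2}+N^{-1/2}+(N\log n)^{-1/4}$ over arbitrary distributions on an interval. Dupuy et al. (2011) estimated means of inverses of random increasing curves by plug-in methods.

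The size-shape decomposition has a feature that these problems lack. Every shape is normalized by two point values, $Y(0)$ and $Y(1)$, which must be estimated subject by subject. An error $a$ in either value moves a flat stretch of $F$ vertically by order $a$, and this costs order $\sqrt{|a|}$ in the Wasserstein metric.

We show that this feature determines the minimax rate. Suppose that nearly flat stretches are allowed, that $(\log n)^3\le N$, and that the grid has mesh of order $1/N$ and does not thin out towards the endpoints. Let $h$ be the smallest distance such that at least $h^{-4}\log n$ measurements lie within $h$ of each endpoint. Then the minimax rate is $h$ for recovering all shapes, and
$$n^{-1/2}+h/\sqrt{\log n}$$
for the Fréchet mean. The exponent $1/6$ therefore improves to exactly $1/5$ on equidistant grids, and to exactly $1/4$ if the grid may be chosen. Our estimators use the constants of the model, but need only a variance bound on the noise.

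Several ingredients come from earlier work. Logarithmic gains through approximation, with lower bounds from pairs of priors, go back to Lepski et al. (1999) and Cai and Low (2011). Priors that differ only at high frequencies are standard in deconvolution (Fan, 1991). Taylor polynomials around a pilot estimate are commonly estimated by $U$-statistics; see Chang and Kuchibhotla (2026) and the references there. We also use medians of independent estimates (Nemirovsky and Yudin, 1983) and telescoping over resolutions, as in multilevel Monte Carlo (Giles, 2008). Two further steps are needed here. A truncation of the Taylor terms by their total resolution gives the exact power of $\log n$. A dyadic expansion of the quantile function avoids estimating any interior point value.

Sections 2 and 3 describe the targets, Section 4 contains the main results, and Section 5 compares time grids. A discussion follows in Section 6. Auxiliary results and proofs are in the Appendix.

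## 2 Modeling Monotone Functional Data

Let $Y$ be a process on $[0,1]$ with continuous, strictly increasing trajectories. The following definitions are those of Kundu and Müller (2024).

**Definition 2.1.** *Size component:* the vector $\xi=(\rho,\lambda)$, where $\rho=Y(1)-Y(0)$ and $\lambda=Y(0)$.

**Definition 2.2.** *Shape component:* the distribution function $F=(Y-\lambda)/\rho$, with quantile function $Q(u)=\operatorname{Leb}\{t:F(t)\le u\}$.

Shapes are compared by $d_W(F_1,F_2)=\|Q_1-Q_2\|_{L^2[0,1]}$, and trajectories by
$$d^2(Y_1,Y_2)=(\rho_1-\rho_2)^2+(\lambda_1-\lambda_2)^2+d_W^2(F_1,F_2).$$
Thus $Y\mapsto W=(\xi,Q)$ is an isometry into the Hilbert space $\mathcal H=\mathbb R^2\times L^2[0,1]$. The Fréchet mean $Y_\oplus=\lambda_\oplus+\rho_\oplus F_\oplus$ corresponds to $EW$, and in particular $F_\oplus$ has quantile function $Q_\oplus=EQ$.

Ranges will be bounded below by a constant $\kappa>0$. Let $\mathcal Q$ be the set of quantile functions of distributions on $[0,1]$. We write $\Pi$ for the projection of $\mathcal H$ onto the closed convex set $[\kappa,\infty)\times\mathbb R\times\mathcal Q$, and we identify elements of this set with nondecreasing trajectories.

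## 3 Functional regression under monotonicity

Let $X$ be a Euclidean predictor with mean $\mu$ and positive definite covariance $\Sigma$. Global Fréchet regression (Petersen and Müller, 2019) minimizes $E\{s(X,x)d^2(Y,\cdot)\}$, where $s(X,x)=1+(X-\mu)^T\Sigma^{-1}(x-\mu)$. Since $Es(X,x)=1$, the minimizer $Y_{G_\oplus}(x)$ over the above set corresponds to $\Pi\,E\{s(X,x)W\}$. The empirical weights are
$$s_{in}(x)=1+(X_i-\bar X)^T\hat\Sigma^{-1}(x-\bar X),$$
where $\bar X$ and $\hat\Sigma$ are the empirical mean and covariance.

## 4 Estimation and Convergence

### 4.1 Recovery of individual trajectories

Let $Y_1,\dots,Y_n$ be independent copies of $Y$. We observe
$$Z_{ij}=Y_i(t_j)+\varepsilon_{ij},\qquad 0\le t_1\le\dots\le t_N\le1,$$
where tied times represent repeated measurements. Throughout, $n\ge3$ and $L=\log n\le N$. We use the following assumptions, in which all constants are positive.

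- **(A1)** The $\varepsilon_{ij}$ are i.i.d. and independent of the trajectories, with mean zero and variance at most $\sigma^2$.
- **(A2)** $L^3\le N$.
- **(A3)** Almost surely, $Y$ is strictly increasing and twice continuously differentiable, with $|Y(0)|\le c_0$, $|Y'(0)|\le c_1$ and $\|Y''\|_\infty\le c_2$.
- **(S1)** Almost surely, $Y(1)-Y(0)\ge\kappa$.
- **(S2)** $\kappa<c_2/2$.

Let $\mathcal P$ be the set of laws of trajectories and noise that satisfy (A1), (A3) and (S1). These are the assumptions of Kundu and Müller (2024), apart from the bound on $Y(0)$, which we use only for the size component. Assumption (A2) is stronger than their condition $L=o(N)$ and enters only the upper bounds.

Assumption (S2) enters only the lower bounds, where it permits nearly flat stretches. It can always be arranged by lowering $\kappa$. Since $\rho\le Y'(t)+c_2/2$ for every $t$, the reverse inequality $\kappa>c_2/2$ would force all slopes away from zero.

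To describe the grid, put $m_0(x)=\#\{j:t_j\le x\}$ and $m_1(x)=\#\{j:t_j\ge1-x\}$. For some $B\ge1$, consider the following conditions.

- **(D1)** $t_{j+1}-t_j\le B/N$ for $0\le j\le N$, where $t_0=0$ and $t_{N+1}=1$.
- **(D2)** $m_\iota(x)/x\le B\,m_\iota(y)/y$ for $B/N\le y\le x\le1$ and $\iota\in\{0,1\}$.

Condition (D2) says that, up to a constant, the average density of the grid does not decrease as an endpoint is approached. For $1\le\Lambda\le N$ define
$$h(\Lambda)=\min\bigl\{x\in(0,1]:\ x^4\min\{m_0(x),m_1(x)\}\ge\Lambda\bigr\}.$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c_0,c_1,c_2,\kappa,\sigma$ and $B$, and estimators may use these values. Since $m_\iota$ is nondecreasing and at most $N$,
$$(\Lambda/N)^{1/4}\le h(\Lambda)\le\Lambda^{1/4}h(1).\tag{1}$$
Under (D1) we have $m_\iota(x)\ge\lfloor Nx/B\rfloor$, and hence $h(\Lambda)\lesssim(\Lambda/N)^{1/5}$.

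**Theorem 4.1.** *Under (A2), (D1) and (D2), there are estimates $\hat F_i$, each computed from the measurements on subject $i$ by the same rule, such that*
$$\sup_{\mathcal P}E\max_{i\le n}d_W(\hat F_i,F_i)\lesssim h(L).$$
*Under (S2), for every grid and all estimates $\hat F_i$ based on the entire sample, the left side is $\gtrsim h(L)$.*

### 4.2 Estimation and theory

Put
$$\alpha_{n,N}=n^{-1/2}+h(L)/\sqrt L .$$
To estimate means we replace each $W_i$ by a surrogate. It need not represent a monotone trajectory, and it trades a small bias for a variance that is reduced by averaging over subjects.

**Proposition 4.1.** *Under (A2), (D1) and (D2), there is an $\mathcal H$-valued statistic $\widetilde W_i$ of the measurements on subject $i$ such that, for every law in $\mathcal P$, almost surely*
$$\bigl\|E(\widetilde W_i\mid Y_i)-W_i\bigr\|+n^{-1/2}\bigl\{E(\|\widetilde W_i-W_i\|^2\mid Y_i)\bigr\}^{1/2}\lesssim\alpha_{n,N}.$$

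The construction approximates $Q$ through the means $F_I$ of $F$ over dyadic intervals $I$. The sine coefficients of these approximations are averages of $\cos(\pi kF_I)$, up to known factors, and we estimate each cosine with small bias. Short intervals are noisier, but monotonicity makes their contributions small, so they can be given a lower frequency cutoff.

Let $\hat Y_\oplus$ correspond to $\Pi(n^{-1}\sum_i\widetilde W_i)$. Our main result is the following.

**Theorem 4.2.** *Under (A2), (D1) and (D2),*
$$\sup_{\mathcal P}E\,d(\hat Y_\oplus,Y_\oplus)\lesssim\alpha_{n,N}.$$
*Under (S2), for every grid and every estimator $\hat F$,*
$$\sup_{\mathcal P}E\,d_W(\hat F,F_\oplus)\gtrsim\alpha_{n,N}.$$

The lower bounds in Theorems 4.1 and 4.2 use Gaussian noise of known variance. They hold with probability bounded away from zero, so they also exclude better uniform $O_p$ rates.

For regression, let $\hat Y_{G_\oplus}(x)$ correspond to $\Pi(n^{-1}\sum_is_{in}(x)\widetilde W_i)$.

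**Corollary 4.1.** *Let the pairs $(X_i,Y_i)$ be i.i.d. and independent of the noise, where $X$ has a fixed law with finite fourth moments and positive definite covariance. Under (A1)–(A3), (S1), (D1) and (D2), for fixed $x$,*
$$d\bigl(\hat Y_{G_\oplus}(x),Y_{G_\oplus}(x)\bigr)=O_p(\alpha_{n,N}).$$
*Under (S2), no estimator has a faster rate uniformly over this model.*

Call an estimator of $Q_\oplus$ an *averaging estimator* if it has the form $n^{-1}\sum_iq(Z_{i1},\dots,Z_{iN})$, where $q$ takes values in $\mathcal Q$ and may depend on $n$ and the grid. This describes the strategy of Kundu and Müller (2024), with any method of recovering the individual shapes.

**Proposition 4.2.** *Under (S2), (D1) and (D2), the smallest worst-case expected $d_W$-error over $\mathcal P$ among averaging estimators is $\asymp n^{-1/2}+h(1)$.*

By (1), $h(L)/\sqrt L\le L^{-1/4}h(1)$. Averaging estimators therefore lose at least a factor of order $L^{1/4}$ whenever the second term of $\alpha_{n,N}$ dominates and (A2) holds.

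## 5 Choice of the Time Grid

We compare three grids, each satisfying (D1) and (D2) with a numerical constant $B$. The counts below hold for $x\ge B/N$.

- The equidistant grid $t_j=j/N$ has $m_\iota(x)\asymp Nx$.
- The Chebyshev grid $t_j=\sin^2\{\pi j/(2N)\}$ has $m_\iota(x)\asymp N\sqrt x$.
- The *anchored grid* takes $M\le N/3$ measurements at each endpoint and spaces the others equally. It has $m_\iota(x)\asymp M+Nx$.

Under (A2) and (S2), Section 4 gives the following exact orders. The term $n^{-1/2}$ is to be added in the two middle rows.

| | Equidistant | Chebyshev | Anchored, $M=\lfloor N/3\rfloor$ |
|---|---|---|---|
| All individual shapes | $(L/N)^{1/5}$ | $(L/N)^{2/9}$ | $(L/N)^{1/4}$ |
| Mean, best averaging estimator | $N^{-1/5}$ | $N^{-2/9}$ | $N^{-1/4}$ |
| Mean, minimax | $N^{-1/5}L^{-3/10}$ | $N^{-2/9}L^{-5/18}$ | $(NL)^{-1/4}$ |
| Root-$n$ rate if and only if | $N\gtrsim n^{5/2}L^{-3/2}$ | $N\gtrsim n^{9/4}L^{-5/4}$ | $N\gtrsim n^2/L$ |

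In comparison, the bound of Kundu and Müller (2024) reaches the root-$n$ rate when $N\gtrsim n^3L$. For general $M$, the anchored grid has
$$\alpha_{n,N}\asymp n^{-1/2}+\min\bigl\{(ML)^{-1/4},\,N^{-1/5}L^{-3/10}\bigr\},$$
so repetition reduces the second term once $M$ exceeds the order $N^{4/5}L^{1/5}$. The last column cannot be improved for the mean.

**Theorem 5.1.** *Assume (S2). Consider any scheme that takes at most $N$ measurements per subject, at times that may be random and may depend on all earlier measurements. Every estimator satisfies*
$$\sup_{\mathcal P}E\,d_W(\hat F,F_\oplus)\gtrsim n^{-1/2}+(N\log n)^{-1/4}.$$
*Under (A2), the anchored grid with $M=\lfloor N/3\rfloor$ attains this rate.*

## 6 Discussion

The mean size can be estimated at rate $n^{-1/2}+N^{-1}$ from the first and last measurements alone. The mean shape is much harder, because errors in the individual sizes enter it nonlinearly and do not average out. When trajectories may be nearly flat, repeating the first and last measurements changes the worst-case exponent, provided that the repeated errors are independent.

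Some questions remain. The lower bounds hold for all grids and all $\log n\le N$, but we have matched them only under (A2), (D1) and (D2). We have not determined the rate when (S2) fails, and we have not treated positive functional data. The surrogates use conservative constants that depend on the model, so data-driven versions would be needed in practice.

## Appendix A: Auxiliary results

In Sections A.1, A.2 and B we assume (A2), (D1) and (D2). Unless stated otherwise, we fix one subject and condition on its trajectory $Y$. For vectors in $\mathbb C^3$, $|\cdot|$ is the maximum norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Write $h=h(L)$ and $\delta=h/\sqrt L$. By (1) and (A2),
$$L/N\le h^4,\qquad L/N\le\delta^2,\qquad N^{-1/3}\le\delta\le h\lesssim N^{-2/15}.\tag{2}$$
The upper bounds for shapes are therefore trivial for bounded $N$, and we assume that $N$ exceeds a large constant.

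### A.1 Linear estimates and a pilot

Let $\ell_1$ be the smallest integer with $2^{-\ell_1}\le\delta$. For $0\le\ell\le\ell_1$, let $\mathcal I_\ell$ be the partition of $[0,1)$ into half-open dyadic intervals of length $2^{-\ell}$. Write $g_I$ for the mean of a function $g$ over $I$. Put
$$U=\{v\in\mathbb R^3:v_1\le v_2\le v_3,\ v_3-v_1\ge\kappa\},\qquad\phi(v)=\frac{v_2-v_1}{v_3-v_1}.$$
The set $U$ is closed and convex, and $\phi$ is $(2/\kappa)$-Lipschitz on it. The vector $\theta_I=(Y(0),Y_I,Y(1))$ lies in $U$, and $F_I=\phi(\theta_I)$.

Let $R=\lceil4L\rceil$, and split the measurements into $2R$ independent classes according to their index modulo $2R$. For a large constant $C_0$, put
$$s_\ell=C_02^{\ell/2}h^2,\qquad b=C_0\delta^2 .$$
Then $b\le s_\ell/L$, and $s_\ell\lesssim h^{3/2}L^{1/4}\lesssim N^{-7/60}$ for $\ell\le\ell_1$.

**Lemma A.1.** *Let $\ell\le\ell_1$, $I\in\mathcal I_\ell$ and $s\ge s_\ell$. For each class $r$ and each $j\ge0$, there is a linear statistic $V_{rj}\in\mathbb R^3$ of the measurements in class $r$ such that*
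$$|EV_{rj}-\theta_I|\le4^{-j}s+b$$
*and every coordinate of $V_{rj}$ has variance at most $2^js^2$.*

*Proof.* Let $\Delta$ be the smallest integer power of $2$ that is at least $4RB/N$. By (D1), every interval of length $\Delta$ in $[0,1]$ contains at least $2R$ consecutive grid points, and hence one from each class. By (2), $\Delta\lesssim\min(\delta^2,h^4)$. For large $N$ this gives $\Delta\le2^{-\ell_1}\le h$.

For the middle coordinate, divide $I$ into cells of length $\Delta$ and average one measurement of class $r$ from each cell. The bias is at most $(c_1+c_2)\Delta\lesssim\delta^2$, and the variance is at most $\sigma^22^\ell\Delta\lesssim2^\ell h^4$. We use this statistic for every $j$.

For the first coordinate, let $x\in[\Delta,1]$. The number of class $r$ points in $[0,x]$ lies between $m_0(x)/(4R)$ and $m_0(x)/R$. Let $A(x)$ be the average of these measurements and $\bar t(x)$ the average of their times. Then
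$$EA(x)=Y(0)+Y'(0)\bar t(x)+O(x^2),\qquad\operatorname{var}A(x)\lesssim L/m_0(x).$$
Write $\bar t=\bar t(x)$. If $\bar t\le2\Delta$, use $A(x)$, whose bias is at most $2(c_1+c_2)\Delta$. Otherwise put $t'=\bar t(\bar t/2)\le\bar t/2$ and use
$$\frac{\bar t\,A(\bar t/2)-t'A(x)}{\bar t-t'} .$$
Its two coefficients are bounded by $2$ in absolute value and the slope term cancels, so its bias is $O(x^2)$. By Markov's inequality, at least half of the class $r$ points in $[0,x]$ lie in $[0,y]$, where $y=\min(2\bar t,x)$. Hence $m_0(y)\ge m_0(x)/8$, and (D2) gives $m_0(\bar t/2)\ge m_0(x)/(32B)$.

In both cases the bias is $\lesssim x^2+\Delta$ and the variance is $\lesssim L/m_0(x)$. Take $x=\max(2^{-j}h,\Delta)$. By (D2),
$$m_0(x)\ge2^{-j}m_0(h)/B\ge2^{-j}L/(Bh^4).$$
The bias is thus $\lesssim4^{-j}h^2+\delta^2$ and the variance is $\lesssim2^jh^4$. The third coordinate is treated symmetrically. ∎

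Let the pilot $p_I$ be the Euclidean projection onto $U$ of the coordinatewise median of $V_{r0}$, $R<r\le2R$. Each coordinate of $V_{r0}$ has mean squared error at most $5s^2$. If $|p_I-\theta_I|>xs$, then in some coordinate at least $R/2$ of these statistics err by more than $xs/\sqrt3$. Chebyshev's inequality and a union bound give
$$P(|p_I-\theta_I|>xs)\le3\cdot2^R(15/x^2)^{R/2}\le3(8/x)^R .$$
Taking $x=64$, and integrating the tail using $2\le2L\le R/2$, we obtain
$$P(|p_I-\theta_I|>64s)\le3n^{-8},\qquad\bigl\||p_I-\theta_I|\bigr\|_{2L}\le16s.\tag{3}$$

### A.2 Estimating cosines with small bias

**Lemma A.2.** *Let $\ell\le\ell_1$, $I\in\mathcal I_\ell$ and $s_\ell\le s\le\kappa/800$. Let $0<\omega\le c_*L/s$, where $c_*=\kappa/16000$. There is a statistic $T$ with*
$$|ET-\cos(\omega F_I)|+n^{-1/2}\|T-\cos(\omega F_I)\|_2\lesssim\omega\,(b+s\,n^{-1/5}).$$

*Proof.* Write $\theta=\theta_I$, $p=p_I$ and $\Phi=\cos(\omega\phi)$.

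*Step 1: majorants.* For a power series $g(a+v)=\sum_\gamma g_\gamma v^\gamma$ in three variables, put
$$[g]_a(x)=\sum_{|\gamma|\ge1}|g_\gamma|x^{|\gamma|},$$
where $|\gamma|$ is the total degree. For $a\in U$,
$$\phi(a+v)-\phi(a)=\frac{v_2-\{1-\phi(a)\}v_1-\phi(a)v_3}{a_3-a_1+v_3-v_1}.$$
Hence $[\phi]_a(x)\le2x/(\kappa-2x)\le4x/\kappa$ for $x\le\kappa/4$. All derivatives of the cosine are bounded by one, so $[\Phi]_a(x)\le\exp(4\omega x/\kappa)-1$. Since $800\omega s/\kappa\le L/20$ and $\omega b\le c_*$, it follows that
$$[\Phi]_a(200s)\lesssim H:=\omega s\,n^{1/20},\qquad[\Phi]_a(5b)\lesssim\omega b\qquad(a\in U).\tag{4}$$

*Step 2: the statistic.* Let $P$ be the Taylor polynomial of degree $R$ of $\Phi$ at $p$. Let $P^*$ be its polar form, the unique symmetric function on $(\mathbb C^3)^R$ that is affine in each argument and satisfies $P^*(v,\dots,v)=P(v)$ (Ramshaw, 1989). By uniqueness, for every center $a$,
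$$P^*(v^1,\dots,v^R)=\sum_{k=0}^R\binom Rk^{-1}\sum_{r_1<\dots<r_k}\frac{D^kP(a)[v^{r_1}-a,\dots,v^{r_k}-a]}{k!}.$$
Each monomial here contains at most one coordinate of each $v^r$. Suppose that $p$ is fixed, that the $v^r$ are independent, and that all coordinates of $v^r-a$ have $L^2$ norm at most $x$. The triangle inequality then gives
$$\|P^*(v^1,\dots,v^R)-P(a)\|_2\le[P]_a(x).\tag{5}$$
This includes the case of nonrandom $v^r$.

Let $J\ge0$ be the largest integer with $4^{-J}s\ge b$. For $r\le R$ and $z\in\mathbb C$, define
$$V_r(z)=V_{r0}+\sum_{j=1}^Jz^j(V_{rj}-V_{r,j-1}),\qquad G(z)=P^*\bigl(V_1(z),\dots,V_R(z)\bigr)=\sum_kG_kz^k .$$
The coefficients $G_k$ are real. Put $d_0=\lfloor\frac14\log_2n\rfloor$ and $T_0=\sum_{k\le d_0}G_k$. Let $T$ be the point of $[\Phi(p)-\omega sn,\ \Phi(p)+\omega sn]$ nearest to $T_0$.

*Step 3: a good pilot.* Condition on $p$, and suppose that $|p-\theta|\le64s$. For $j\le J$, each coordinate of $V_{rj}$ has bias at most $2\cdot4^{-j}s$ and root mean squared error at most $3\cdot2^{j/2}s$. Summing geometric series shows that:

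- for $|z|=1/2$, all coordinates of $V_r(z)-p$ have $L^2$ norm at most $100s$;
- for $|z|=2$, we have $|EV_r(z)-p|\le100s$.

By independence, $EG(z)=P^*(EV_1(z),\dots,EV_R(z))$. Also $[P]_p\le[\Phi]_p$. So (4) and (5) give $\|G(z)-\Phi(p)\|_2\lesssim H$ on $|z|=1/2$, and $|EG(z)-\Phi(p)|\lesssim H$ on $|z|=2$. Cauchy's estimates for the coefficients on these two circles yield
$$\|T_0-\Phi(p)\|_2\lesssim2^{d_0}H\lesssim\omega s\,n^{3/10},\qquad|ET_0-EG(1)|\lesssim2^{-d_0}H\lesssim\omega s\,n^{-1/5}.\tag{6}$$

Next, $V_r(1)=V_{rJ}$ has bias at most $5b$. Applying (5) with center $\theta$ gives
$$|EG(1)-\Phi(\theta)|\le|(P-\Phi)(\theta)|+[P-\Phi]_\theta(5b)+[\Phi]_\theta(5b).$$
The series of $P-\Phi$ at $p$ has only terms of degree above $R$, and $|p-\theta|+5b\le100s$. Re-expanding this series at $\theta$ bounds the sum of the first two terms by
$$[P-\Phi]_p(100s)\le2^{-R}[\Phi]_p(200s)\lesssim n^{-2}H .$$
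The third term is $\lesssim\omega b$ by (4).

Finally, $|T-\Phi(p)|\le|T_0-\Phi(p)|$, and by (6),
$$E|T-T_0|\le\frac{E|T_0-\Phi(p)|^2}{\omega sn}\lesssim\omega s\,n^{-2/5}.$$
Since $|\Phi(p)-\Phi(\theta)|\lesssim\omega s$, the asserted bound holds conditionally on every good pilot.

*Step 4: a bad pilot.* We always have $|T-\Phi(\theta)|\le\omega sn+2\omega|p-\theta|/\kappa$. By (3) and the Cauchy–Schwarz inequality, the event $|p-\theta|>64s$ contributes $O(\omega sn^{-4})$ to the bias and $O(\omega s)$ to the $L^2$ error. ∎

### A.3 Two mixing distributions

**Lemma A.3.** *For all sufficiently large $\nu$, there are probability measures $\mu_+,\mu_-$ on $[-\nu,\nu]$ with the following properties.*

(i) *$\mu_+([y,\infty))-\mu_-([y,\infty))\ge1/(8\pi)$ whenever $|y|\le1/(8\nu)$.*

(ii) *For every $v\in\mathbb R^N$ of Euclidean norm at most one, the mixtures $\int\mathcal N(\zeta v,I_N)\,d\mu_\pm(\zeta)$ are at total variation distance at most $C\nu\exp(-\nu^2/4)$, where $C$ is a numerical constant.*

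*Proof.* Put
$$k(y)=\int_1^3(1-|x-2|)\sin(xy)\,dx=\sin(2y)\left\{\frac{\sin(y/2)}{y/2}\right\}^2 .$$
This function is odd, with $|k|\le1$ and $\int|k|\le2\pi$. By the Riemann–Lebesgue lemma,
$$\int_0^\infty k=\int_1^3(1-|x-2|)x^{-1}dx\ge1/3 .$$

Let $f(\zeta)=\nu k(\nu\zeta)\exp(-\zeta^2/2)\mathbf 1\{|\zeta|\le\nu\}$. Substituting $y=\nu\zeta$ and using dominated convergence gives $\int_0^\infty f\ge1/4$ for large $\nu$. Since $f$ is odd, its positive and negative parts have a common mass $m_*\in[1/4,\pi]$. Let $\mu_\pm$ have densities $f_\pm/m_*$. Because $|f|\le\nu$, we have $\int_y^\infty f\ge1/8$ for $|y|\le1/(8\nu)$, which proves (i).

For (ii), the difference of the mixtures is $m_*^{-1}\int\mathcal N(\zeta v,I_N)f(\zeta)\,d\zeta$. Dropping the indicator in $f$ changes the integral by at most $2\exp(-\nu^2/2)$ in $L^1$. Without the indicator, its $L^1$ norm equals
$$\sqrt{2\pi}\,\nu\,E\bigl|E\{k(\nu\zeta)\mid Z\}\bigr|,$$
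where $\zeta\sim\mathcal N(0,1)$ and $Z\mid\zeta\sim\mathcal N(\zeta v,I_N)$. Given $Z$, the variable $\zeta$ is normal with variance at least $1/2$. Hence $|E\{\sin(x\nu\zeta)\mid Z\}|\le\exp(-\nu^2/4)$ for $x\ge1$. Integrating over $x$ proves (ii). ∎

## Appendix B: Proofs of the upper bounds

### B.1 Upper bound in Theorem 4.1

For a distribution function $G$ on $[0,1]$, put
$$D(G)=\sum_{\ell=0}^{\ell_1}4^{-\ell}\sum_{I\in\mathcal I_\ell}|G_I-\phi(p_I)|.$$
This depends only on the means of $G$ over $\mathcal I_{\ell_1}$, which range over the compact set of nondecreasing vectors with entries in $[0,1]$. Let $\hat F$ be a measurable minimizer, with quantile function $\hat Q$.

If $|\hat Q(u)-Q(u)|>2^{1-\ell}$, then some $I\in\mathcal I_\ell$ lies strictly between the two quantiles. In that case $u$ lies between $F_I$ and $\hat F_I$. Therefore
$$\operatorname{Leb}\{|\hat Q-Q|>2^{1-\ell}\}\le\sum_{I\in\mathcal I_\ell}|\hat F_I-F_I|.$$
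For $y\in[0,1]$ we have $y^2\le4^{1-\ell_1}+16\sum_{\ell=0}^{\ell_1}4^{-\ell}\mathbf 1\{y>2^{1-\ell}\}$. Since $D(\hat F)\le D(F)$, it follows that
$$d_W^2(\hat F,F)\le4\delta^2+32D(F).$$
By (3), $\|D(F)\|_{2L}\lesssim\sum_\ell2^{-\ell}s_\ell\lesssim h^2$. The maximum of $n$ such variables has expectation $\lesssim n^{1/(2L)}h^2\lesssim h^2$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Proposition 4.1

For the size, use $(Z_{iN}-Z_{i1},Z_{i1})$. Its bias is $O(1/N)$ and its variance is $O(1)$, which suffices.

For the shape, let $\ell_*\le\ell_1$ be the smallest nonnegative integer with $2^{-\ell_*}\le\alpha_{n,N}$. Then $2^{\ell_*}\le2\sqrt n$. Put $Q^{(-1)}(u)=u$ and
$$Q^{(\ell)}(u)=2^{-\ell}\sum_{I\in\mathcal I_\ell}\mathbf 1\{F_I\le u\},\qquad g_\ell=Q^{(\ell)}-Q^{(\ell-1)}\qquad(0\le\ell\le\ell_*).$$
By monotonicity, intervals to the left of $Q(u)$ are counted in this sum and intervals to its right are not. Hence $\|Q^{(\ell)}-Q\|_\infty\le2^{-\ell}$. Thus $|g_\ell|\le3\cdot2^{-\ell}$, and $g_\ell$ has total variation at most $2$.

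Let $e_k(u)=\sqrt2\sin(\pi ku)$. The odd $2$-periodic extension of $g_\ell$ has variation $O(1)$ per period. Parseval's identity therefore gives, for $y>0$,
$$8\sum_{k\ge1}\langle g_\ell,e_k\rangle^2\sin^2(\pi ky/2)=\int_0^2\{g_\ell(u+y)-g_\ell(u)\}^2du\lesssim2^{-\ell}y .$$
For $k>K>0$, the average of $\sin^2(\pi ky/2)$ over $y\in[0,1/K]$ exceeds $1/4$. Consequently
$$\sum_{k>K}\langle g_\ell,e_k\rangle^2\lesssim2^{-\ell}/K.\tag{7}$$
Direct integration shows that, for $\ell\ge0$,
$$\langle Q^{(\ell)}-Q^{(-1)},e_k\rangle=\frac{\sqrt2}{\pi k}\,2^{-\ell}\sum_{I\in\mathcal I_\ell}\cos(\pi kF_I).\tag{8}$$

Set $K_\ell=c_*L/(\pi s_\ell)\asymp2^{-\ell/2}\delta^{-2}$. For $k\le K_\ell$, express $\langle g_\ell,e_k\rangle$ through (8) at level $\ell$ and, if $\ell\ge1$, at level $\ell-1$. Replace each cosine by the statistic of Lemma A.2 with $\omega=\pi k$ and $s=s_\ell$. This is allowed at both levels, because $s_{\ell-1}\le s_\ell\le\kappa/800$ for large $N$. The factor $\omega$ in the lemma cancels the factor $1/(\pi k)$ in (8).

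Let $\hat g_\ell$ be the sine series with these coefficients for $k\le K_\ell$ and zero coefficients otherwise. For a random function $g$, write $\mathsf N(g)=\|Eg\|+n^{-1/2}(E\|g\|^2)^{1/2}$, which is a norm. By Lemma A.2, Parseval's identity and (7),
$$\mathsf N(\hat g_\ell-g_\ell)\lesssim K_\ell^{1/2}(b+s_\ell n^{-1/5})+(2^{-\ell}/K_\ell)^{1/2}\lesssim\delta\bigl(2^{-\ell/4}+2^{\ell/4}Ln^{-1/5}\bigr).$$
The surrogate $\widetilde Q=Q^{(-1)}+\sum_{\ell=0}^{\ell_*}\hat g_\ell$ thus satisfies
$$\mathsf N(\widetilde Q-Q)\lesssim2^{-\ell_*}+\delta\bigl(1+Ln^{1/8-1/5}\bigr)\lesssim\alpha_{n,N}.$$
∎

### B.3 Upper bounds in Theorem 4.2, Corollary 4.1 and Proposition 4.2

Condition on all trajectories and predictors. The errors $\widetilde W_i-W_i$ are then independent. For fixed weights $w_i$, the bias-variance decomposition and Proposition 4.1 give
$$E\Bigl\|\frac1n\sum_iw_i(\widetilde W_i-W_i)\Bigr\|^2\lesssim\alpha_{n,N}^2\,\frac1n\sum_iw_i^2.\tag{9}$$
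Since $W$ is bounded, unconditionally $E\|n^{-1}\sum_iW_i-EW\|^2\lesssim1/n$. The projection $\Pi$ is $1$-Lipschitz and fixes $EW$. Taking $w_i=1$ proves the upper bound in Theorem 4.2.

For Corollary 4.1, take $w_i=s_{in}(x)$. Then
$$n^{-1}\sum_iw_i^2=1+(x-\bar X)^T\hat\Sigma^{-1}(x-\bar X)=O_p(1).$$
Moreover, $n^{-1}\sum_iw_iW_i$ is a smooth function of the sample means of $X$, $XX^T$, $W$ and $X\otimes W$, all of which have finite second moments. It therefore equals $E\{s(X,x)W\}+O_p(n^{-1/2})$. Now apply (9) and $\Pi$.

For Proposition 4.2, use the rule of Theorem 4.1 tuned for $n=3$. In that case (A2) holds, since $N\ge2$. By (1), each individual estimate has expected error $\lesssim h(\log3)\lesssim h(1)$. The triangle inequality gives the bound $n^{-1/2}+h(1)$ for their average. ∎

## Appendix C: Proofs of the lower bounds

We assume (S2) and take $\mathcal N(0,\sigma^2)$ noise. We use Le Cam's two-point argument in the following form. If two data laws are at total variation distance at most $1/2$ and their targets are at distance at least $2\epsilon$, then under one of them any estimator errs by at least $\epsilon$ with probability at least $1/4$.

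### C.1 Trajectories that differ near one endpoint

By (S2), we can choose $\beta\in(0,1/4)$ and $c'<c_2$ with $c'\beta<c_1$ and $c'(1-2\beta)^2/2>\kappa$. Define $Y^0$ by $Y^0(0)=0$ and
$$(Y^0)'(t)=c'\Bigl[\bigl\{\operatorname{dist}(t,[\beta,2\beta])^2+\eta_0^2\bigr\}^{1/2}-\eta_0\Bigr],$$
where $\eta_0>0$ is so small that $\rho_0=Y^0(1)>\kappa$. Then $Y^0$ is twice continuously differentiable, $|(Y^0)''|\le c'$, and its derivative vanishes exactly on $[\beta,2\beta]$.

For an endpoint $\iota\in\{0,1\}$ and $x\in(0,1]$, put
$$\psi(t)=\Bigl(1-\frac{2|t-\iota|}{\beta x}\Bigr)_+^3,\qquad Y^a=Y^0+a\psi,\qquad|a|\le a_0x^2,$$
where $a_0\le\sigma$ is a small constant. The function $a\psi$ and its first two derivatives are $O(a_0)$, uniformly in $x$. On the support of $\psi$, the slope of $Y^0$ is bounded away from zero. For small $a_0$, the curve $Y^a$ is therefore nondecreasing and satisfies the numerical bounds in (A3) and (S1) with a fixed margin.

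The curves $Y^a$ are flat on $[\beta,2\beta]$. To place them in the model, add $\eta t$ to all of them, with $\eta>0$ small. The bounds on data laws below hold with any fixed function in place of $Y^0$, so they are unaffected. As $\eta\to0$, the shapes converge uniformly in $t$ and $a$. They also converge in $d_W$, because $d_W^2(F,G)\le\int|F-G|$. For given $n$ and $N$, every $L^2$ separation below thus persists up to an arbitrarily small error, and we may calculate with $\eta=0$.

Let $w(u)=1-u$ if $\iota=0$, and $w(u)=u$ if $\iota=1$. For almost every $u$, the quantile function of the shape of $Y^a$ is
$$Q^a(u)=\operatorname{Leb}\{t:Y^a(t)\le u\rho_0+aw(u)\}.$$
Put $y_0=Y^0(\beta)$, $u_0=y_0/\rho_0\in(0,1)$ and $a_*(u)=\rho_0(u_0-u)/w(u)$. As $y\to y_0$,
$$\operatorname{Leb}\{Y^0\le y\}=\beta+\beta\mathbf 1\{y\ge y_0\}+o(1).$$
If $|u-u_0|$ and $a_0$ are small, then $y=u\rho_0+aw(u)$ is close to $y_0$. On the support of $\psi$, the curves $Y^a$ and $Y^0$ then lie on the same side of $y$. Also, $y\ge y_0$ if and only if $a\ge a_*(u)$. We can therefore fix $a_0$ and $0<\gamma<\min(u_0,1-u_0)/2$ such that
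$$\bigl|Q^a(u)-\beta-\beta\mathbf 1\{a\ge a_*(u)\}\bigr|\le\beta/200\qquad(|u-u_0|\le\gamma,\ |a|\le a_0x^2).\tag{10}$$
Since $w$ is bounded below on this range of $u$, the set $S(y)=\{u:|u-u_0|\le\gamma,\ |a_*(u)|<y\}$ satisfies
$$\operatorname{Leb}S(y)\gtrsim y\qquad(0<y\le a_0).\tag{11}$$

Finally, let $x=h(\Lambda)/2$. By the definition of $h$, some endpoint $\iota$ has $x^4m_\iota(x)<\Lambda$. For this choice,
$$(a_0x^2/\sigma)^2\sum_j\psi(t_j)^2\le\Lambda.\tag{12}$$

### C.2 Lower bounds in Theorem 4.2 and Corollary 4.1

Take $\Lambda=L$ in (12). Put $\nu=A\sqrt L$ for a large constant $A$, and $\tau=a_0x^2/\nu$. Consider the two populations $Y=Y^{\tau\zeta}$ with $\zeta\sim\mu_+$ or $\zeta\sim\mu_-$, as in Lemma A.3.

After subtracting $Y^0$ and dividing by $\sigma$, the data of one subject have conditional law $\mathcal N(\zeta v,I_N)$, where $v_j=\tau\psi(t_j)/\sigma$. By (12), $v$ has Euclidean norm at most one. By Lemma A.3(ii), the laws of the entire sample are at total variation distance at most
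$$CnA\sqrt L\,n^{-A^2/4}.$$
For large $A$ this is at most $1/2$ for all $n\ge3$.

For $u\in S(\tau/(8\nu))$, Lemma A.3(i) and (10) show that the two mean quantile functions differ by at least $\beta/(8\pi)-\beta/100\ge\beta/50$. By (11), their squared $L^2$ distance is
$$\gtrsim\tau/\nu\asymp h(L)^2/L .$$
The two-point argument gives the lower bound $h(L)/\sqrt L$.

For the term $n^{-1/2}$, take $x=1$. Let $Y=Y^{a_0}$ with probability $1/2\pm cn^{-1/2}$, and $Y=Y^{-a_0}$ otherwise. The Kullback–Leibler divergence between the two samples is $O(c^2)$, even if the trajectories are fully observed. For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. By (10) and (11), the mean shapes are at distance $\gtrsim n^{-1/2}$. The larger of the two lower bounds is $\gtrsim\alpha_{n,N}$.

For Corollary 4.1, take $X$ independent of $Y$ in these constructions. Then $Y_{G_\oplus}(x)=Y_\oplus$, and the predictors carry no information. ∎

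### C.3 Lower bound in Theorem 4.1

Take $\Lambda=L$ in (12) and $a=a_0x^2$. Let $Y_i=Y^{\pm a}$, with independent fair signs. By (10) and (11), the two shapes are at distance $\gtrsim\sqrt a\asymp h(L)$.

By (12), the Bayes error for one sign is at least $P\{\mathcal N(0,1)>\sqrt L\}\ge c/n$ for a numerical constant $c>0$. The posterior distribution of the signs is a product measure. Hence any rule recovers all signs with probability at most $(1-c/n)^n\le\exp(-c)$. Estimates whose errors are all below half the distance between the two shapes would recover all signs. So $\max_id_W(\hat F_i,F_i)\gtrsim h(L)$ with probability at least $1-\exp(-c)$. ∎

### C.4 Lower bound in Proposition 4.2

Take $\Lambda=1$ in (12) and $a=\beta a_0x^2/2$. Consider the two populations concentrated at $Y^a$ and at $Y^{-a}$. By (12), the data laws of one subject are at total variation distance at most $\beta/2$.

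Since $0\le q\le1$, the two expectations of an averaging estimator differ by at most $\beta/2$ at every $u$. By (10), the two targets differ by at least $0.99\beta$ on $S(a)$. Hence, by (11), one of the two biases has $L^2$ norm $\gtrsim\sqrt a\asymp h(1)$. By Jensen's inequality, the expected error is at least the norm of the bias. The term $n^{-1/2}$ follows from Section C.2. ∎

### C.5 Proof of Theorem 5.1

Use the first two populations of Section C.2, now with $x=(L/N)^{1/4}$ and $\iota=0$. Consider an auxiliary experiment that supplies, for each subject $i$, a set of $N$ conditionally independent $\mathcal N(\tau\zeta_i,\sigma^2)$ variables. Its vector $v$ has squared norm $N\tau^2/\sigma^2\le1$. So the two laws of the auxiliary sample are again at total variation distance at most $1/2$.

Any sampling scheme can be simulated from this experiment. When the scheme requests a measurement of subject $i$ at time $t$, take an unused auxiliary variable $O$ of that subject and return
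$$Y^0(t)+\psi(t)\,O+\sigma\{1-\psi(t)^2\}^{1/2}O',$$
where $O'$ is a new standard normal variable. Given $\zeta_1,\dots,\zeta_n$ and all earlier measurements, this has the required law $\mathcal N(Y_i(t),\sigma^2)$. The data laws under the scheme are therefore also at distance at most $1/2$.

The squared distance between the mean shapes is $\gtrsim x^2/L=(NL)^{-1/2}$. The bound $n^{-1/2}$ was proved for fully observed trajectories, so it applies as well. Attainment follows from Theorem 4.2, since the anchored grid with $M=\lfloor N/3\rfloor$ has $h(L)\asymp(L/N)^{1/4}$. ∎
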